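# A CURVILINEAR SEARCH WITH TRIDIAGONAL SECANT UPDATES FOR QUASI-CONVEX FUNCTIONS WITH LIPSCHITZ HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis, Echebest, Guardarucci, Martínez, Scolnik, and Vacchino stated that their search along the Levenberg–Marquardt path converges globally and superlinearly for quasi-convex functions. We show that it can be trapped at an inflection point, and we modify it. For a quasi-convex function with Lipschitz Hessian, a compact initial level set, and a positive definite Hessian at the minimizer, the new method converges Q-superlinearly to the global minimizer. Suppose also that the function is quasi-convex with $L$-Lipschitz Hessian on all of $\mathbb R^n$, that its nonminimal stationary points form a null set, and that a bound $R$ on the diameter of the level set is given. Then, almost surely, the objective error after $\ell$ Hessian evaluations is $O(LR^3\ell^{-6/5})$, whereas the known rate of normalized gradient descent is $O(1/\ell)$. Fast local convergence begins after $O(1+(LR/m)^{5/2})$ Hessians, where $m$ is the least eigenvalue of the Hessian at the minimizer. Neither bound depends on the dimension or on the size of the Hessian. In high dimension, no deterministic method can improve the exponents $6/5$ and $5/2$ beyond $3/2$ and $2$.

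**Key words.** quasi-convex minimization, curvilinear search, Levenberg–Marquardt path, secant updates, superlinear convergence, oracle complexity

**AMS subject classifications.** 65K05, 90C26, 90C53

## 1. Introduction.

Our subject is the computation of a global solution of

$$\min_{x\in\Omega} f(x),\qquad f\in C^2(\Omega),$$

where $\Omega\subset\mathbb R^n$ is open and convex and $f$ is quasi-convex, that is, has convex level sets. We write $g=\nabla f$, $\mathcal L(x)=\{p\in\Omega: f(p)\le f(x)\}$, and $L_0=\mathcal L(x_0)$. Norms are Euclidean or spectral unless marked, and $B(x,\rho)$ is a closed ball. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Dennis et al. [6] search along the curve $-(H_k+\mu I)^{-1}g(x_k)$. They evaluate the Hessian once in $q$ iterations, reduce it to tridiagonal form, and apply secant updates to the tridiagonal factor in between. Their main result, Theorem 5.1 of [6], asserts Q-superlinear convergence to the global minimizer of a quasi-convex function whose Hessian is Lipschitz and is positive definite at some stationary point. The proof infers that there is no other stationary point. This holds for pseudoconvex functions, the quasi-convex ones whose stationary points are all minimizers. It fails in general, and so does the theorem (Example 2.1). The theorem also gives no estimate of when fast convergence begins.

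Much more is now known about reusing Hessians [1], [3], [4], [7]. The global guarantees in that work, like those for cubic regularization [17], either concern stationary points or need a property such as convexity, star-convexity, or gradient domination. The quasar-convexity used in [11] and [16] also excludes nonminimal stationary points. The method of [9] covers strictly quasi-convex functions, but it minimizes $f$ itself over a ball at each step.

The closest results concern Nesterov's normalized gradient method [15], [12]. For smooth quasi-convex functions without nonminimal stationary points, Hazan, Levy, and Shalev-Shwartz [10] give the rate $O(\lambda R^2/\ell)$. Here $\ell$ counts steps, $\lambda$ bounds the Hessian near the minimizer, and $R$ bounds the initial distance. This is the best published dimension-free rate for the class that we know of.

We prove the following.

- Under the hypotheses used in [6], a modified method converges Q-superlinearly to the global minimizer (Theorem 6.2(a)).
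- Suppose that quasi-convexity and the Lipschitz condition hold on $\mathbb R^n$, that the nonminimal stationary points have measure zero, and that $R\ge\operatorname{diam}L_0$ is known. Then the error after $\ell$ cycles is almost surely at most $CLR^3\ell^{-6/5}$ (Theorem 6.1). A cycle uses one Hessian, at most $q+2$ gradients, and $O(q\log(\ell+1))$ function values.
- If in addition the Hessian at the minimizer has least eigenvalue $m>0$, fast convergence begins within $\lceil C(LR/m)^{5/2}\rceil$ cycles, whatever the condition number (Theorem 6.2(b)).

The rate comes from a geometric fact. Normalized gradient steps make progress until the current level set contains no large ball. We show that once it contains none, the gradient cannot be very small, and a curvilinear search becomes effective.

In §2 we state the algorithm and prove convergence to the minimum value. The secant update is treated in §3 and the local analysis in §4. Section 5 proves the geometric fact, and §6 derives the main results from it. Section 7 gives a lower bound, which does not match our upper bound, and §8 discusses implementation.

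## 2. The algorithm: Global convergence.

We begin with the obstacle.

EXAMPLE 2.1. Let $f(x)=x^4/4-2x^3/3+x^2/2$ on $\Omega=(-3,3)$, and let $x_0=2$. Since $f'(x)=x(x-1)^2$, the function is quasi-convex with minimizer $0$, and $f''(0)=1$. All hypotheses of [6, Theorem 5.1] hold.

In [6, Algorithm 5.1], with step bound at least $1$, the number $H_k$ is either $f''(x_k)$ or the difference quotient of $f'$ between $x_k$ and $x_{k-1}$. On $(1,2]$, $f''$ is positive and increasing. So, while the iterates decrease in this interval, $H_k\ge f''(x_k)$, and the first trial step $s=-f'(x_k)/H_k$ satisfies

$$0<-s\le \frac{x_k(x_k-1)}{3x_k-1}<x_k-1,\qquad f(x_k+s)-f(x_k)\le f'(x_k)s+\tfrac12H_ks^2=\tfrac12f'(x_k)s .$$

The Armijo test accepts this step. For every $q$, therefore, the iterates never leave $(1,2]$.

The next assumption collects the hypotheses used in [6], apart from the one on the Hessian at the solution.

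ASSUMPTION 2.1. The Hessian of $f$ is Lipschitz on $\Omega$ with constant $L>0$, the set $L_0$ is compact, and $\mathcal L(x)$ is convex for every $x\in L_0$.

We put $f=+\infty$ outside $\Omega$ and $f_*=\min f$. Whenever $\mathcal L(x)$ is convex,

$$f(p)\le f(x)\quad\Longrightarrow\quad g(x)^T(x-p)\ge0. \tag{1}$$

Given $x$ and a symmetric $H$, let $M(s)=g(x)^Ts+\frac12s^THs$. A *trial step of radius $\delta$* is a minimizer of $M$ on $\|s\|\le\delta'$, for any $\delta'\in[\delta,2\delta]$. Such a step solves $(H+\mu I)s=-g(x)$ with $\mu\ge0$ and $H+\mu I$ positive semidefinite [8], [13]. Thus it lies on the Levenberg–Marquardt path, extended in the hard case as in [6]. Fix a parameter $R>0$.

ALGORITHM 2.1 (the search $S_j(x,H)$). Form a trial step for each radius $R2^{-i}$, $i=0,\dots,2j$. If $H$ is positive definite, include the step $-H^{-1}g(x)$. Return the point $x+s$ with least value of $f$ if that value is below $f(x)$. Otherwise return $x$.

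If $H=\nabla^2f(x)$, $\delta$ is one of the radii, and $B(x,2\delta)\subset\Omega$, then Taylor's theorem gives

$$f(S_j(x,H))\le f(x)+M(s)+\tfrac43L\delta^3\qquad\text{for all }\|s\|\le\delta. \tag{2}$$

The full method carries an auxiliary point $z$ that takes normalized gradient steps, as in [15]. It is linked to the iterates by a search on a segment. This kind of coupling comes from accelerated gradient methods [16], [11].

ALGORITHM 2.2. Fix an integer $q\ge1$ and a sequence $p_1,p_2,\dots$ that is dense in $\mathbb R^n$. *Epoch* $j=0,1,\dots$ consists of $N=2^j$ *cycles*. At its start, set $z$ equal to the current iterate and put $\sigma=R/\sqrt N$. A cycle that begins at $x_k$ runs as follows.

*Step 1.* Set $y=x_k$ and $b=z$. Repeat $2j$ times: if $f((y+b)/2)<f(x_k)$, replace $y$ by $(y+b)/2$, and otherwise replace $b$ by it. Afterwards, if $f(b)<f(y)$, set $y=b$.

*Step 2.* If $b\notin\Omega$ or $g(b)=0$, call the cycle *exceptional*. In that case only, redraw $b$ uniformly from $B(z,\sigma)$, take the first unused $p_i$, and replace $y$ by the better of $b$ and $p_i$ if this lowers $f(y)$.

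*Step 3.* If $b\in\Omega$ and $g(b)\ne0$, put $u=g(b)/\|g(b)\|$ and replace $z$ by $z-\sigma u$.

*Step 4.* Set $H_k=\nabla^2f(y)$ and $x_{k+1}=S_j(y,H_k)$. For $i=k+1,\dots,k+q-1$, choose a symmetric $H_i$ and set $x_{i+1}=S_j(x_i,H_i)$.

The matrices $H_i$ will be specified in §3. The iterate after $\ell$ cycles is $x_{q\ell}$. In every cycle $f(y)\le\min\{f(x_k),f(b)\}$, so $f(x_k)$ is nonincreasing. At the end of Step 1,

$$\|b-y\|\le\|z-x_k\|/N^2. \tag{3}$$

LEMMA 2.2. *Let Assumption 2.1 hold, and put $D=\operatorname{diam}L_0$. Consider an epoch that ends at $\bar x$, and in which Step 3 always finds $b\in\Omega$, $g(b)\neq0$, and $\mathcal L(b)$ convex. For every $p\in\mathcal L(\bar x)$, all cycles of the epoch satisfy $u^T(b-p)\ge0$ and $\|z-p\|^2\le D^2+3R^2$. Moreover,*

$$\frac1N\sum_{\rm cycles}u^T(b-p)\le\frac{D^2+3R^2}{2R\sqrt N}. \tag{4}$$

*The radius of any ball in $\mathcal L(\bar x)$ is at most the right side of (4).*

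*Proof.* Since $f(p)\le f(b)$, (1) gives $u^T(b-p)\ge0$.

In a cycle that is not exceptional, either $b=z$, or $f(b)\ge f(x_k)$ and $z-b$ is a nonnegative multiple of $b-x_k$. In both cases $u^T(z-b)\ge0$, by (1). In an exceptional cycle $u^T(z-b)\ge-\sigma$. Hence

$$\|z-\sigma u-p\|^2\le\|z-p\|^2-2\sigma u^T(b-p)+3\sigma^2 .$$

Summation gives the bound on $\|z-p\|$ and (4). If $B(p,\rho)\subset\mathcal L(\bar x)$, apply (1) at $b$ to the point $p+\rho u$. This shows that every term of the sum is at least $\rho$. □

THEOREM 2.3. *Under Assumption 2.1, $f(x_k)\to f_*$ for every $R>0$ and every outcome of the random draws.*

*Proof.* Suppose that $f_\infty=\lim f(x_k)>f_*$. Then the open set $\{f<f_\infty\}$ contains a ball, and hence some $p_i$. This point is never tried, so only finitely many cycles are exceptional.

Some iterate has a value below $f(x_0)$. Otherwise all iterates equal $x_0$, and the first cycle of each late epoch has $y=b=x_0$ and $g(x_0)\ne0$. Then (2), with a small radius, gives a strict decrease.

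The points $y$ therefore lie eventually in a fixed compact subset of the open set $\{f<f(x_0)\}$. By (3), $\|b-y\|\le(D+R\sqrt N)/N^2\to0$. So $b\in L_0$ throughout all late epochs, and Lemma 2.2 applies to them. It bounds the radius of a ball in $\{f<f_\infty\}$ by a quantity tending to zero, which is a contradiction. □

## 3. Updating $H_k$.

We use the update of [6], a sparse least-change update of the type studied by Toint [19], with a simpler safeguard. Let $\mathcal T$ be the space of symmetric tridiagonal matrices, and fix $\theta\in(0,1)$.

ALGORITHM 3.1. In each cycle, factor $\nabla^2f(y)=Q\bar TQ^T$ with $Q$ orthogonal and $\bar T\in\mathcal T$, and set $T=\bar T$. After each of the first $q-1$ searches, leading from $x$ to $x_+$, put $s=Q^T(x_+-x)$ and $w=Q^T(g(x_+)-g(x))$. If $s\ne0$ and

$$s_{i-1}^2+s_i^2+s_{i+1}^2\ge\theta^2\|s\|^2,\qquad i=1,\dots,n\quad(s_0=s_{n+1}=0), \tag{5}$$

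replace $T$ by the matrix $T_+\in\mathcal T$ with $T_+s=w$ that is nearest to $T$ in the Frobenius norm. Otherwise keep $T$. The next search uses $QTQ^T$.

LEMMA 3.1. *If $s\neq0$ and (5) holds, then $T_+$ exists and*

$$\|T_+-\bar T\|_F\le\|T-\bar T\|_F+\frac{2\|w-\bar Ts\|}{\theta\|s\|}.$$

*Proof.* Define $\mathcal A:\mathcal T\to\mathbb R^n$ by $\mathcal AT=Ts$. Its adjoint satisfies

$$\|\mathcal A^*\zeta\|_F^2=\sum_{i=1}^n\zeta_i^2s_i^2+\frac12\sum_{i=1}^{n-1}(\zeta_is_{i+1}+\zeta_{i+1}s_i)^2 .$$

Expand the squares and use $|\zeta_i\zeta_{i+1}s_is_{i+1}|\le\frac14(\zeta_i^2+\zeta_{i+1}^2)(s_i^2+s_{i+1}^2)$. We obtain

$$\|\mathcal A^*\zeta\|_F^2\ge\tfrac14\sum_i\zeta_i^2(s_{i-1}^2+s_i^2+s_{i+1}^2)\ge\tfrac14\theta^2\|s\|^2\|\zeta\|^2 .$$

Thus $\mathcal A$ is onto, and its pseudoinverse has norm at most $2/(\theta\|s\|)$. Finally,

$$T_+-\bar T=(I-\mathcal A^+\mathcal A)(T-\bar T)+\mathcal A^+(w-\bar Ts),$$

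and $I-\mathcal A^+\mathcal A$ is an orthogonal projection. □

## 4. Local superlinear convergence.

The arguments of this section are standard, and the order $q+1$ per cycle is that of Shamanskii's method [18]. We give them because we need constants that do not involve the largest eigenvalue of the Hessian.

ASSUMPTION 4.1. Assumption 2.1 holds, and there is a stationary point $x_*\in L_0$ at which $H_*=\nabla^2f(x_*)$ has least eigenvalue $m>0$.

Since $x_*$ is a strict local minimizer and $\mathcal L(x_*)$ is convex, $x_*$ is the unique global minimizer. If $\Omega\ne\mathbb R^n$, we enlarge $L$ so that $B(x_*,m/L)\subset\Omega$. Write $e=x-x_*$ and $\|e\|_*^2=e^TH_*e$. On this ball, Taylor's theorem gives

$$\tfrac13\|e\|_*^2\le f(x)-f_*\le\tfrac23\|e\|_*^2 . \tag{6}$$

Define $\phi(x)=\big(3L^2(f(x)-f_*)/m^3\big)^{1/2}$. Then $\phi\ge1$ on the boundary of the ball. If $x\in L_0$ and $\phi(x)<1$, the convex set $\mathcal L(x)$ therefore lies inside the ball, and (6) yields

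$$L\|x-x_*\|\le m\phi(x). \tag{7}$$

LEMMA 4.1. *Let Assumption 4.1 hold. Let $x\in L_0$ and $\phi(x)\le\psi\le1/10$, and let $H$ be symmetric with $\|H-H_*\|\le m\psi$. Then $H$ is positive definite, and $x'=x-H^{-1}g(x)$ satisfies $\|x'-x_*\|\le\|x-x_*\|$ and $\phi(x')\le5\psi\phi(x)$.*

*Proof.* We have $H\succeq\frac12H_*$. With $e'=x'-x_*$, (7) gives

$$\|He'\|=\|(H-H_*)e-(g(x)-H_*e)\|\le\tfrac32m\psi\|e\|.$$

So $m\|e'\|^2\le\|e'\|_*^2\le2e'^THe'\le3m\psi\|e\|\|e'\|$. It follows that $\|e'\|\le3\psi\|e\|$ and $\|e'\|_*\le3\psi\|e\|_*$. By (6), $\phi(x')^2\le18\psi^2\phi(x)^2$. □

THEOREM 4.2. *Let Assumption 4.1 hold, and let a cycle of Algorithms 2.2 and 3.1 begin at $x_k$.*

(a) *If $\phi(x_k)\le1/10$, then $5\phi(x_{k+q})\le(5\phi(x_k))^2$.*

(b) *If $\phi(x_k)\le\theta/(40q)$, then for $k\le i<k+q$ the matrix $H_i$ is positive definite, the full quasi-Newton step has length at most $2m\phi(x_k)/L$, and*

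$$\phi(x_{i+1})\le(20q/\theta)\,\phi(x_k)\,\phi(x_i).$$

*Proof.* By (7), $y$ and all iterates of the cycle lie in $B(x_*,m\phi(x_k)/L)$. Hence $\|H_k-H_*\|\le m\phi(x_k)$. The search does at least as well as the full step, so Lemma 4.1 at $y$ proves (a).

On the same ball the Hessian differs from $\nabla^2f(y)$ by at most $2m\phi(x_k)$. Each update thus has $\|w-\bar Ts\|\le2m\phi(x_k)\|s\|$. By Lemma 3.1, $\|H_i-H_*\|\le(4q/\theta)m\phi(x_k)$. Lemma 4.1 with $\psi=4q\phi(x_k)/\theta$ proves (b). □

## 5. Thin level sets.

Throughout this section, $f$ is quasi-convex on $\mathbb R^n$, its Hessian is $1$-Lipschitz, and $f(0)=f_*=0$. We fix

$$\beta=1.44,\qquad\text{so that}\quad\beta<3/2\quad\text{and}\quad\beta(2+\beta)<5 .$$

It is known for separable sums that quasi-convexity can force convexity in some of the variables [5]. We need a quantitative effect of a similar kind, without separability: curvature across a valley limits how quickly the floor of the valley can flatten. Two elementary lemmas come first.

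LEMMA 5.1. *If $g(b)=0$ and $f(b)>0$, then $\nabla^2f(b)=0$.*

*Proof.* A direction of negative curvature would give lower values on both sides of $b$, so $\nabla^2f(b)\succeq0$. For $p$ in the nonempty open set $\{f<f(b)\}$, we have $f\le f(b)$ on the segment $[b,p]$. Hence $(p-b)^T\nabla^2f(b)(p-b)\le0$. The quadratic form therefore vanishes on an open set. □

LEMMA 5.2. *Let $K$ be a closed convex set containing no ball of radius $\rho$. Given $p\in K$ and a unit vector $e$, some line through $p$ makes an angle of at most $30^\circ$ with $e$ and meets $K$ in a segment of length at most $18\rho$.*

*Proof.* Take $p=0$. Some point of $B(6\rho e,\rho)$ lies outside $K$, and hence in a closed half-space disjoint from $K$. If $\nu$ is the inner unit normal of this half-space, the half-space contains $B(6\rho e+2\rho\nu,\rho)$. This last ball is not contained in $-K$. So there is a point $x\in B(6\rho e,3\rho)$ with $x\notin K$ and $-x\notin K$. The line through $\pm x$ has both properties. □

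Now fix $y$ and $r$ such that

$$\|y\|\le1,\qquad \Delta:=f(y)>0,\qquad 0<r\le1,\qquad \mathcal L(y)\text{ contains no ball of radius }r/36 . \tag{8}$$

Put $A=\|\nabla^2f(y)\|$. Apply Lemma 5.2 to $\mathcal L(y)$ at $p=y/2$, taking for $e$ an eigenvector of $\nabla^2f(y)$ whose eigenvalue has modulus $A$. The unit direction $v$ of the resulting line satisfies

$$|v^T\nabla^2f(y)v|\ge A/2 . \tag{9}$$

For $0\le t\le1$ and $w\in\mathbb R$, let $F(t,w)=f(ty+wv)$. For $\eta\ge0$, let $W_\eta(t)$ be the length of the interval $\{w:F(t,w)\le\Delta+\eta\}$, which contains $0$. Quasi-convexity makes $W_\eta$ concave on $[0,1]$. In particular,

$$W_\eta(t)\le2W_\eta(1/2),\qquad W_0(t)\le r . \tag{10}$$

Let $w_t$ minimize $F(t,\cdot)$, so that $|w_t|\le r$. Define the *depth* and the *curvature* at $t$ by

$$h(t)=\Delta-F(t,w_t)\ge0,\qquad a(t)=F_{ww}(t,0)+5r .$$

Then $h(0)=\Delta$, and $a$ is $1$-Lipschitz. Also $a(t)\ge4r$, because $F_{ww}(t,w_t)\ge0$. For $|w|\le5r$ we have $a(t)-10r\le F_{ww}(t,w)\le a(t)$. Call $t$ *good* if $a(t)\ge10^4r$. For good $t$, the lower bound is at least $0.999\,a(t)$.

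LEMMA 5.3. *Assume (8).*

(i) *If $W_\eta(t)\le5r$, then $W_\eta(t)^2\ge8(h(t)+\eta)/a(t)$.*

(ii) *If $t$ is good and $\eta\le h(t)$, then $W_\eta(t)^2\le8(h(t)+\eta)/(0.999\,a(t))$ and $W_\eta(t)\le\frac32r$.*

(iii) *If $t=\frac23t'+\frac13t''$ is good, with $t',t''\in[0,1]$, then $a(t')$ and $a(t'')$ are at least $h(t)/(4r^2)$, and*

$$\sqrt{\frac{2h(t)}{0.999\,a(t)}}\ge\frac23\sqrt{\frac{h(t')+h(t)}{a(t')}}+\frac13\sqrt{\frac{h(t'')+h(t)}{a(t'')}} . \tag{11}$$

*Proof.* In (i), the interval lies in $[-5r,5r]$. Each of its endpoints $w$ satisfies $h(t)+\eta\le\frac12a(t)(w-w_t)^2$, and $w_t$ lies between them.

For (ii), put $\varrho^2=2(h(t)+\eta)/(0.999\,a(t))$. By (i) and (10), $8h(t)/a(t)\le r^2$, so $\varrho\le\frac34r$. The lower bound on $F_{ww}$ gives $F(t,w)>\Delta+\eta$ for $\varrho<|w-w_t|\le4r$. Hence $W_\eta(t)\le2\varrho$.

For (iii), take $\eta=h(t)$ in $W_\eta(t)\ge\frac23W_\eta(t')+\frac13W_\eta(t'')$. By (ii), both lengths on the right are at most $5r$, so (i) applies to them. Both assertions follow. □

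The next lemma is the central estimate. Its proof eliminates the unknown curvatures from (11).

LEMMA 5.4. *Assume (8). Let $t_0,\dots,t_J$ be consecutive terms, in either order, of one of the sequences $(2^{-i})_{i\ge1}$ and $(1-2^{-i})_{i\ge1}$. If all of them are good, then $h(t_J)\ge c\,2^{-\beta J}h(t_0)$.*

*Proof.* We may assume $J\ge1$. Since $W_0(0)>0$, concavity gives $W_0(t_i)>0$. So $h_i=h(t_i)>0$, by Lemma 5.3(ii). Put

$$Y_i=h_i^{1/4}a(t_i)^{-1/2},\qquad \xi_i=\tfrac12\log\frac{h_{i-1}}{h_i},\qquad\gamma_i=\sqrt{\cosh\xi_i},$$

so that $h_{i-1}+h_i=2\gamma_i^2\sqrt{h_{i-1}h_i}$.

Extend each of the two sequences by its term of index $0$, which lies in $[0,1]$. Every $t_i$ is then a combination of its two neighbors with weights $\frac23$ and $\frac13$. Divide (11) by $\sqrt2\,h_i^{1/4}$ and use the arithmetic–geometric mean inequality. Since $0.999\cdot\frac89=0.888$, we get

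$$Y_i^2\ge0.888\,\gamma_i\gamma_{i+1}Y_{i-1}Y_{i+1},\qquad 0<i<J .$$

At $t_0$ and $t_J$ we keep only one term on the right of (11). This gives

$$Y_0Y_J\ge\frac{0.888}{8}\gamma_1\gamma_JY_1Y_{J-1}.$$

When these $J$ inequalities are multiplied, all the $Y_i$ cancel. What remains is

$$\prod_{i=1}^J\cosh\xi_i\le8\,(0.888)^{-J}\le8(\cosh\bar\xi)^J,\qquad\bar\xi=\tfrac12\beta\log2,$$

because $1/0.888<1.127<\cosh\bar\xi$. By convexity, $\log\cosh\xi\ge\log\cosh\bar\xi+(\xi-\bar\xi)\tanh\bar\xi$. Therefore

$$\tfrac12\log(h_0/h_J)=\sum_i\xi_i\le J\bar\xi+\frac{\log8}{\tanh\bar\xi}.\qquad\square$$

THEOREM 5.5. *There are absolute constants $C_1,c_1>0$ with the following property. Assume (8). Put $\bar A=\min\{A,1\}$. Let $\tau=1$ if $A\ge4$, and $\tau=\min\{1,\Delta/r^2\}$ otherwise. If $\Delta\tau^\beta\ge C_1r^3$, then*

$$A\ge c_1\Delta\tau^\beta/r^2, \tag{12}$$

*and*

$$\frac{\|g(y)\|^2}{A}\le c_1\Delta(\tau\bar A)^\beta\quad\Longrightarrow\quad g(y)^Ty\ge c_1\Delta\tau^\beta\bar A^{\beta-1}. \tag{13}$$

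*Proof.* We follow the valley from $0$ to $y$.

*Near the minimizer.* Lemma 5.3(i) gives $a(0)\ge8\Delta/r^2$. If $A\ge4$, then (9) and $F_{ww}(1,0)\ge-r$ give $a(1)\ge2$, and so $a(0)\ge1$. In both cases $a(0)\ge\tau$.

Let $t_0$ be the largest number $2^{-i}$, $i\ge1$, not exceeding $a(0)/2$. Then $t_0\ge\tau/4$ and $a(t_0)\ge a(0)/2\ge4C_1r$. So $t_0$ is good if $C_1$ is large. Concavity gives $W_0(t_0)\ge W_0(0)/2$, and parts (i) and (ii) of Lemma 5.3 then give $h(t_0)\ge\Delta/9$.

*Up to the midpoint.* Suppose that $t_0,2t_0,\dots,t$ are good, where $t\le1/2$. By Lemma 5.4,

$$h(t)\ge h_*:=c\Delta\tau^\beta,$$

with $c$ independent of $C_1$. By Lemma 5.3(iii), $a(2t)\ge h_*/(4r^2)$, which is at least $10^4r$ if $C_1$ is large. By induction, $1/2$ is good and $h(1/2)\ge h_*$.

*Beyond the midpoint.* Take $\eta=h(1/2)$. By (10) and Lemma 5.3(ii), $W_\eta\le3r$ on $[0,1]$. So Lemma 5.3(i) gives $a(t)\ge h_*/(4r^2)$ for all $t$, and every $t\in[0,1]$ is good.

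Write $a_1=a(1)$. Since $F_{ww}(1,0)\ge0.999\,a_1>0$, (9) gives $A/2\le a_1\le2A$. This proves (12).

Let $s$ be the largest number $2^{-i}$, $i\ge1$, not exceeding $a_1/2$. Put $\hat t=1-s$, $\hat h=h(\hat t)$, and $\hat w=w_{\hat t}$. Using Lemma 5.4 for the second sequence, we have

$$s\ge\bar A/8,\qquad\tfrac12a_1\le a(\hat t)\le\tfrac32a_1,\qquad\hat h\ge c\Delta\tau^\beta s^\beta . \tag{14}$$

*The gradient at $y$.* Let $\gamma=F_w(1,0)=g(y)^Tv$. If $c_1$ is small, the premise of (13) and (14) imply $\gamma^2/a_1\le10^{-4}\hat h$. The lower bound on $F_{ww}$ gives $h(1)\le\gamma^2/a_1\le\hat h/2$. Since $F(\hat t,0)\le\Delta$, it also gives $\hat w^2\le4.01\,\hat h/a_1$. Hence $|\hat w\gamma|\le0.021\,\hat h$.

Put $w=(\hat h/(8a_1))^{1/2}$. Lemma 5.3(i) and (10) show that $w\le r$. Therefore

$$F(\hat t,\hat w\pm2w)\le\Delta-\hat h+3a_1w^2\le\Delta-\hat h/2\le F(1,\pm w).$$

By (1), $sF_t(1,\pm w)-(\hat w\pm w)F_w(1,\pm w)\ge0$. Adding these two inequalities gives

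$$s\,[F_t(1,w)+F_t(1,-w)]-\hat w\,[F_w(1,w)+F_w(1,-w)]\ge w\,[F_w(1,w)-F_w(1,-w)]\ge1.998\,a_1w^2 .$$

Since $\|g(y+wv)+g(y-wv)-2g(y)\|\le w^2$, the left side is at most

$$2s\,g(y)^Ty+2|\hat w\gamma|+(s+|\hat w|)w^2 .$$

Here $s+|\hat w|\le0.51\,a_1$. It follows that $2s\,g(y)^Ty+0.042\,\hat h\ge a_1w^2=\hat h/8$. Thus $g(y)^Ty\ge\hat h/(25s)$, and (14) gives (13). □

## 6. Global superlinear convergence.

For explicit bounds we strengthen Assumption 2.1.

ASSUMPTION 6.1. The function $f$ is quasi-convex on $\Omega=\mathbb R^n$, with $L$-Lipschitz Hessian. The parameter $R$ is at least $\operatorname{diam}L_0$. The stationary points that are not global minimizers form a set of measure zero.

The last condition holds if $f$ is pseudoconvex or real analytic. For pseudoconvex $f$, no cycle is exceptional before a minimizer is found, and the bounds below hold surely. The first of them does not require a nonsingular Hessian or a unique minimizer.

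THEOREM 6.1. *There is an absolute constant $C$ such that, under Assumption 6.1, Algorithm 2.2 almost surely satisfies*

$$f(x_{q\ell})-f_*\le C\,LR^3\,\ell^{-6/5}\qquad\text{for all }\ell\ge1 .$$

*Proof.* After a translation and scaling, $L=R=1$ and $f(0)=f_*=0$. Almost surely, no point drawn in Step 2 is a nonminimal stationary point. We work on this event.

Let $E_j$ be the value of $f$ at the end of epoch $j$. We show by induction that

$$E_j\le\varepsilon:=C_0N^{-6/5},\qquad N=2^j,$$

for a large absolute constant $C_0$. This suffices, since after $\ell$ cycles the last completed epoch has $N>\ell/4$.

In the first cycle, (2) with $\delta=1$ and $s=-y$ gives $E_0\le3/2$. So we may assume $\varepsilon<3/2$. Put $\omega=N^{-1/5}$. Then $\varepsilon\ge\omega^6$, and by the choice of $C_0$ we may assume that $\omega$ is smaller than any given absolute constant. The induction hypothesis gives $E_{j-1}\le4\varepsilon$. Suppose that $E_j>\varepsilon$.

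*The level sets are thin.* No point $b$ in epochs $j-1$ and $j$ is a minimizer, so Lemma 2.2 applies to both epochs. From epoch $j-1$ we see that every $y$ with $\varepsilon<f(y)\le E_{j-1}$ satisfies (8), with

$$r=108/\sqrt N=108\,\omega^{5/2}.$$

For such $y$ we have $\tau\ge c\omega$ and $\Delta\tau^\beta\ge c\omega^{6+\beta}\ge C_1r^3$, because $\beta<3/2$. So Theorem 5.5 applies to every point $y$ of epoch $j$, and

$$A\ge c\,\varepsilon\omega^{\beta-5}\ge c\,\omega^{1+\beta}. \tag{15}$$

In epoch $j$, Lemma 2.2 with $p=0$ gives $\|z\|\le2$. By (3), $\|b-y\|\le3\omega^{10}$ after Step 1. With (15), this shows that $\nabla^2f(b)\ne0$. By Lemma 5.1, no cycle of the epoch is exceptional.

*Slow cycles.* Put $d=6\varepsilon/N=6\varepsilon\omega^5$. Call a cycle *slow* if its first search lowers $f$ by at most $d$. The total decrease in the epoch is below $3\varepsilon$, so at least $N/2$ cycles are slow.

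Consider a slow cycle, and let $M$ be the model at $y$. For $\|s\|\le1$, use (2) with the smallest radius $\delta\ge\|s\|$. Since $\delta\le\max\{2\|s\|,N^{-2}\}$, we get

$$-M(s)\le2d+11\|s\|^3 . \tag{16}$$

By (15), $A^3\ge c\varepsilon\omega^{3\beta-3}\ge d$, so $\sqrt{d/A}\le d^{1/3}\le1$. Taking in (16) a step of length $\sqrt{d/A}$ along $-g(y)$ gives

$$\|g(y)\|\le14\sqrt{Ad}. \tag{17}$$

Thus $\|g(y)\|^2/A\le C\varepsilon\omega^5$, while $\Delta(\tau\bar A)^\beta\ge c\varepsilon\omega^{\beta(2+\beta)}$. Since $\beta(2+\beta)<5$, the premise of (13) holds. Therefore

$$P:=g(y)^Ty\ge c\,\varepsilon\tau^\beta\bar A^{\beta-1}. \tag{18}$$

*A slow cycle has $A<4$.* Otherwise $\tau=\bar A=1$ and $P\ge c\varepsilon$. Let $t=\min\{1,\sqrt P\}$. From $f((1-t)y)\le f(y)$ and Taylor's theorem,

$$\tfrac12t\,y^T\nabla^2f(y)y\le P+t^2/6\le2P .$$

For $s=-ty/8$, it follows that $-M(s)-11\|s\|^3\ge Pt/16$. Now (16) gives $c\varepsilon\omega^3\le Pt\le32d=192\,\varepsilon\omega^5$, which is false for small $\omega$.

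*A slow cycle makes a large contribution to (4).* Since $A<4$ and $\beta-1<1/2$, (17) and (18) give

$$\|g(y)\|\le C\sqrt{A\varepsilon}\,\omega^{5/2},\qquad g(y)^Ty\ge c\sqrt A\,\varepsilon\omega^\beta .$$

By (15), both right sides are at least $c\omega^9$. Replacing $y$ by $b$ changes the left sides by at most $C\omega^{10}$. So both inequalities hold at $b$, with other constants, and

$$u^Tb\ge c\sqrt\varepsilon\,\omega^{\beta-5/2}\ge c\,\omega^{\beta+1/2}\ge c\,\omega^2 .$$

The remaining cycles have $u^Tb\ge0$. Hence (4), with $p=0$, gives $c\omega^2\le2/\sqrt N=2\omega^{5/2}$. This is false for small $\omega$, and the induction is complete. □

We can now state the main result.

THEOREM 6.2. *Let Assumption 4.1 hold, and let $\{x_k\}$ be generated by Algorithms 2.2 and 3.1.*

(a) *For every $R>0$ and every outcome of the random draws, $\{x_k\}$ reaches the global minimizer $x_*$ or converges to it Q-superlinearly. Moreover,*

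$$\|x_{q(\ell+1)}-x_*\|=O(\|x_{q\ell}-x_*\|^{q+1}).$$

*From some iteration on, every search takes the full quasi-Newton step $(\mu=0)$, which is its only trial step.*

(b) *Suppose that Assumption 6.1 also holds. With an absolute constant $C$ and $\ell_0=\lceil C(LR/m)^{5/2}\rceil$, almost surely*

$$\|x_{q(\ell_0+i)}-x_*\|\le\frac mL\,2^{-2^i},\qquad i=0,1,2,\dots.$$

*Proof.* By Theorem 2.3, $\phi(x_k)\to0$. Near $x_*$, (6) shows that $\phi(x)$ lies between two positive multiples of $\|x-x_*\|$. Both rates in (a) now follow from Theorem 4.2(b).

By Theorem 4.2, the lengths of the full steps in cycle $\ell$ decay doubly exponentially in $\ell$. The smallest radius in that cycle is at least $R/\ell^2$. Eventually, then, the full step is the unique minimizer of the model on every trial ball. By Lemma 4.1 it lowers $f$, unless the search starts at $x_*$ and the step is zero.

For (b), Theorem 6.1 gives $f(x_{q\ell_0})-f_*\le m^3/(300L^2)$, that is, $5\phi(x_{q\ell_0})\le1/2$. Apply Theorem 4.2(a) repeatedly, and then (7). □

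*Remark.* The bound for normalized gradient descent is retained. Under Assumption 6.1, let $\lambda$ be the norm of the Hessian at a minimizer. Lemma 2.2, applied to a ball about that minimizer, gives almost surely

$$f(x_{q\ell})-f_*\le C(\lambda R^2\ell^{-1}+LR^3\ell^{-3/2}).$$

This estimate alone would give a count of order $(\lambda/m)(LR/m)^2$ in (b), which is unbounded for fixed $L$, $R$, and $m$.

## 7. A lower bound.

We use the resisting oracle of Nemirovsky and Yudin [14], smoothed in the manner of [2], and add a small well at the minimizer.

THEOREM 7.1. *Let $N\ge1$ and $n\ge2N$. Consider a deterministic method that evaluates $f$, $g$, and $\nabla^2f$ at points $z_1=x_0=0,z_2,\dots,z_N$. There is a pseudoconvex $f$ on $\mathbb R^n$ that satisfies Assumptions 4.1 and 6.1 with $L=1$, $R=4$, and $LR/m\le640\sqrt N$, and for which*

$$f(z_k)-f_*\ge\frac{N^{-3/2}}{15360},\qquad\|z_k-x_*\|>\frac mL,\qquad k=1,\dots,N.$$

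*Proof.* Put $\rho=N^{-1/2}$ and $\delta=\rho/(8N)$. For orthonormal $u_1,\dots,u_N$, let $x_*=-\rho\sum_iu_i$ and

$$V(x)=\max\Big\{\max_i(u_i^Tx-i\delta),\ \ \|x\|^2-4,\ \ \frac\rho{64}\|x-x_*\|^2-\frac\rho2\Big\}.$$

Let $\tilde V$ be the convolution of $V$ with a fixed smooth radial probability density supported in $B(0,\delta/4)$. It is smooth and convex. Since $V=\|x\|^2-4$ for $\|x\|\ge3$, the third derivative of $\tilde V$ has a bound that depends only on $n$ and $N$. So we can fix $\eta\in(0,1]$, independently of the $u_i$, such that $\eta\nabla^2\tilde V$ is $\frac12$-Lipschitz. Define

$$f(x)=\eta\tilde V(x)-\frac{\rho^3}{15360}\Big(1-\frac{16\|x-x_*\|^2}{\rho^2}\Big)_+^3 .$$

The function $(1-\|x\|^2)_+^3$ is $C^2$, and off the unit sphere its third derivative along any unit direction has modulus at most $120$. Hence $\nabla^2f$ is $1$-Lipschitz.

On $B(x_*,\rho/2)$ the last entry of $V$ is the largest. So on $B(x_*,\rho/4)$, $\tilde V$ equals $\frac\rho{64}\|x-x_*\|^2$ plus a constant. By convexity, $\tilde V$ is larger outside this ball than anywhere in it. Thus $f=\Psi\circ\tilde V$ for a $C^1$ function $\Psi$ with $\Psi'\ge\eta$. It follows that $f$ is pseudoconvex with minimizer $x_*$, and $m=\rho/160+\eta\rho/32<\rho$. Also $\tilde V(0)\le0$ and $\tilde V\ge V\ge\|x\|^2-4$, so $L_0\subset B(0,2)$.

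When the method presents $z_k$, choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to $z_1,\dots,z_k$. On $B(z_k,\delta/2)$, the $k$th affine entry of $V$ dominates all later ones and is at least $-\rho/4$. The last entry of $V$ is at most $-\rho/4$ when $\|x\|\le3$, and at most $\|x\|^2-4$ otherwise. Finally, $\|z_k-x_*\|\ge u_k^T(z_k-x_*)=\rho$.

So near $z_k$ we have $f=\eta\tilde V$, and this function is determined there by $u_1,\dots,u_k$. The answers can therefore be given consistently with the final $f$. Every $z_k$ lies outside the well and at distance at least $\rho>m$ from $x_*$, which proves both inequalities. □

*Remark.* Some restriction on stationary points is needed for any dimension-free bound. For $\|p\|\le1-\rho$, the function

$$(\|x\|-1)_+^3-\rho^3(1-\|x-p\|^2/\rho^2)_+^3$$

is quasi-convex, with $L\le C$ and $m=6\rho$. Outside $B(p,\rho)$ it does not depend on $p$. By comparison of volumes, fewer than $(1/\rho-1)^n$ points cannot meet every such ball. Plateaus of this kind are the reason for the dense sequence in Step 2.

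## 8. Implementation.

### 8.1. Work per cycle.

Cycle $\ell$ needs one Hessian, one reduction to tridiagonal form, at most $q+2$ gradients, and $O(q\log(\ell+1))$ function values. As in [6], each value of $\mu$ requires only a tridiagonal solve. The secant update of $T$ takes $O(n)$ operations, since $\mathcal A\mathcal A^*$ is tridiagonal. The method does not use $L$, $m$, or $f_*$. The extra evaluations in Steps 1–3 continue during the local phase.

### 8.2. A version without Hessians.

The improvement of the exponent from $1$ to $6/5$ does not depend on evaluating second derivatives.

COROLLARY 8.1. *Let Assumption 6.1 hold, and let $\lambda$ be the norm of the Hessian at a minimizer. Take $q=1$. In Step 4, let $x_{k+1}$ be the best of $y$ and, if $g(y)\ne0$, the points $y-R2^{-i}g(y)/\|g(y)\|$, $0\le i\le2j$. Then, almost surely,*

$$f(x_\ell)-f_*\le C(LR^3+\lambda R^2)\,\ell^{-6/5}\qquad\text{for all }\ell\ge1 .$$

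*Proof.* Replace $L$ by $\max\{L,\lambda/R\}$ and normalize as in Theorem 6.1. On $L_0$ we then have $f\le2/3$ and $A\le2$. So the search is needed in that proof only to obtain (17). Since $N^{-2}\le\sqrt{d/A}\le1$, some radius $\delta$ lies in $(\frac12\sqrt{d/A},\sqrt{d/A}\,]$. In a slow cycle, Taylor's theorem gives $\delta\|g(y)\|\le d+A\delta^2/2+\delta^3/6\le2d$, and (17) follows. □

### 8.3. Limitations.

The absolute constants in §§5 and 6 are very large, and we have made no numerical tests. Under Assumptions 4.1 and 6.1, with $f$ pseudoconvex and the dimension unrestricted, the optimal exponent of $LR/m$ in the number of evaluations a deterministic method needs to reach $B(x_*,m/L)$ lies between $2$ and $5/2$. We have not determined it.
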